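# A note on overrelaxation in the Sinkhorn algorithm for marginals with Gaussian tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the sharp upper threshold on the relaxation parameter for local convergence of the Sinkhorn algorithm when the cost is quadratic and the marginals have Gaussian tails. It depends only on the tails and the regularization, and tends to one as the regularization vanishes. For Gaussian marginals and small regularization, the parameter that is optimal according to the usual spectral analysis makes the transport plans diverge in total variation, from starting points arbitrarily close to the solution.

## 1 Introduction and statement of result

Entropic optimal transport between probability densities $a,b$ amounts to finding positive functions $u^*,v^*$ with
$$u^*\cdot Kv^*=a,\qquad v^*\cdot K^{\mathsf T}u^*=b. \tag{1}$$
The optimal plan is then $P_*(x,y)=u^*(x)K(x,y)v^*(y)$. The Sinkhorn algorithm with relaxation parameter $\omega$ computes
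$$u_{\ell+1}=u_\ell^{1-\omega}\Big(\frac a{Kv_\ell}\Big)^{\omega},\qquad v_{\ell+1}=v_\ell^{1-\omega}\Big(\frac b{K^{\mathsf T}u_{\ell+1}}\Big)^{\omega}. \tag{2}$$
Let $P_\ell(x,y)=u_\ell(x)K(x,y)v_\ell(y)$, and let $\bar P_\ell$ be its normalization to mass one. Let $\vartheta$ be the maximal correlation of $P_*$, that is, the second singular value of $P_*(x,y)/\sqrt{a(x)b(y)}$. Finally, let $\rho_\vartheta(\omega)$ be the squared largest modulus of a root of $z^2-\omega\vartheta z+\omega-1$. This is Young's rate for successive overrelaxation (SOR) [16]. For matrices the following is known.

**Theorem 1** (Thibault et al. [14]; Lehmann, von Renesse, Sambale and Uschmajew [9]). *Let $K$ be a positive matrix with Birkhoff contraction ratio $\Lambda$. For all $0<\omega<2$ the iteration (2) converges locally at the rate $\rho_\vartheta(\omega)$, which is smallest at $\omega^{\rm opt}=2/(1+\sqrt{1-\vartheta^2})$. For $0<\omega<2/(1+\Lambda)$ it converges globally.*

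The global range comes from the triangle inequality in the Hilbert norm and looks much too small. The local analysis, in contrast, seems to require nothing but $\vartheta<1$. We ask whether it survives on an unbounded domain. Let $K(x,y)=\exp(-|x-y|^2/\varepsilon)$ on $\mathbb R^d$, and let $a,b$ be positive and continuous with
$$\log a(x)=-\tfrac12x^{\mathsf T}\Sigma_a^{-1}x+o(|x|^2),\qquad \log b(y)=-\tfrac12y^{\mathsf T}\Sigma_b^{-1}y+o(|y|^2) \tag{3}$$
for positive definite $\Sigma_a,\Sigma_b$. This includes Gaussians and their finite mixtures with a common covariance. Here $\vartheta<1$ still holds. Using the spectral norm, define $\tau\in(0,1)$ by
$$\frac{\tau}{1-\tau^2}=\frac2\varepsilon\,\big\|\Sigma_a^{1/2}\Sigma_b^{1/2}\big\|.$$

We measure the errors $w_{2\ell}=\log(u_\ell/u^*)$ and $w_{2\ell+1}=\log(v_\ell/v^*)$ in a weighted version of the Hilbert norm,
$$\|w\|=\sup_x\frac{|w(x)|}{1+|x|^2},\qquad \|\underline w\|=\inf_{t\in\mathbb R}\|w-t\|. \tag{4}$$
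Quadratic growth is the natural scale, since it is that of $\log u^*$ and $\log v^*$. Let $X$ be the Banach space of continuous functions with $\|w\|<\infty$, and $X_0$ the closed subspace where $w=o(|x|^2)$. We identify a starting point with $(w_0,w_1)$. For starting points in $X_0^2$ all iterates exist and have finite mass. A property is *generic* if it holds on a countable intersection of dense open subsets of $X_0^2$. It then holds for starting points arbitrarily close to the solution.

**Theorem 2.** *Assume (3).*

*(a) If $0<\omega<2/(1+\tau^2)$, then for all starting points near zero in $X^2$ we have $\|\underline w_k\|\to0$ exponentially fast, and $\limsup_\ell\|\bar P_\ell-P_*\|_1^{1/\ell}\le\rho_\vartheta(\omega)$.*

*(b) If $2/(1+\tau^2)<\omega<2$, there is $\delta>0$ such that generically $\limsup_k\|\underline w_k\|\ge\delta$.*

*(c) There is an absolute constant $c>0$ with the following property. If $1-\tau\le c$ and $2-c(1-\tau)^{1/3}\le\omega<2$, then generically*
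$$\limsup_\ell\|\bar P_\ell-P_*\|_1=2,$$
*the largest possible value. Moreover, every neighborhood of zero in $X^2$ contains a starting point for which some $P_\ell$ has infinite mass.*

Thus the sufficient global bound of [9] reappears as a sharp local threshold, with $\tau^2$ in place of $\Lambda$. For Gaussian marginals $\vartheta=\tau$. Then $\omega^{\rm opt}$ is stable for $\vartheta^2<(\sqrt5-1)/2$ and unstable for $\vartheta^2>(\sqrt5-1)/2$, and it falls under (c) for all small $\varepsilon$. The instability is not created by the weight. In the unweighted Hilbert norm every $\omega>1$ is unstable (Proposition 5).

The mechanism is as follows. In $L^2$ the linearized half steps are adjoint to each other, so SOR sees a real spectrum. Far from the origin, however, a half step acts like $w(x)\mapsto w(\tau x)$. The functions $|x|^{2+is}$ are therefore approximate eigenfunctions, with eigenvalues filling the circle of radius $\tau^2$. At the eigenvalue $\pm i\tau^2$ the triangle inequality used in [9] becomes an equality.

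For $\omega=1$, exponential convergence on unbounded domains has been proved in several settings [1, 3, 6]. The analyses of overrelaxation that we know concern finite dimensions [9, 13, 14] or linear test equations [11], and they give local stability on all of $(0,2)$. Failure of global convergence is noted in [14], and cycles of a different momentum scheme for matrices are constructed in [10]. That non-normal convection defeats eigenvalue predictions is classical [15], as is the dependence of the Ornstein–Uhlenbeck spectrum on the function space [4]. Our passage from linear to nonlinear instability follows the bootstrap of Guo and Strauss [7]. For (c) we construct an unstable manifold by power series, in the spirit of [2, 5].

We do not decide the case $\omega=2/(1+\tau^2)$, nor whether the plans converge in $L^1$ for parameters covered by (b) but not by (c). The perturbations in (b) and (c) are small in the norm (4), but need not be small in the unweighted norm. Section 2 reduces the behavior at infinity to a recursion on the real line, Section 3 contains the proofs, and Section 4 evaluates the Gaussian case.

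## 2 Formulation in a weighted compositional data space

As in [9], we regard $u$ and $v$ as defined up to scaling, that is, $w_k$ up to constants. The errors do not change if $K$ is multiplied by positive functions of $x$ and of $y$. Linear changes of variables replace (4) by an equivalent norm.

Take a singular value decomposition $\Sigma_a^{1/2}\Sigma_b^{1/2}=O_1\operatorname{diag}(\varsigma_i)O_2^{\mathsf T}$ with $\varsigma_1$ largest, and substitute $\Sigma_a^{1/2}O_1x$ for $x$ and $\Sigma_b^{1/2}O_2y$ for $y$. Define $\tau_i\in(0,1)$ by $\tau_i/(1-\tau_i^2)=2\varsigma_i/\varepsilon$, and put
$$\Theta=\operatorname{diag}(\tau_i),\qquad \sigma_i^2=1-\tau_i^2,\qquad \sigma=\sigma_1.$$
Then $\tau_1=\tau$, and we may assume
$$K(x,y)=\varphi(x)G(x,y)=\varphi(y)G(y,x),\qquad \log(a/\varphi),\ \log(b/\varphi)\in X_0,$$
where $\varphi$ is the standard normal density and $G(x,\cdot)$ is the density of $N(\Theta x,I-\Theta^2)$.

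Since the cost is integrable with respect to $a\otimes b$, problem (1) has a positive measurable solution, unique up to scaling [12, Theorem 2.1]. The functions $Gu^*$ and $Gv^*$ are Gaussian factors times Laplace transforms that are finite almost everywhere, hence everywhere. So $u^*,v^*$ can be taken continuous.

**Lemma 1.** *In these coordinates $\log u^*,\log v^*\in X_0$.*

*Proof.* Let $f=\log u^*$ and $g=\log v^*$. Modulo $X_0$ we have $f=-\log Ge^g$ and $g=-\log Ge^f$. Restricting the second integral to the unit ball gives
$$g\le\tfrac12\sum t_iy_i^2+o(|y|^2)\qquad\text{with } t_i=\tau_i^2/\sigma_i^2.$$
The map $g\mapsto\log Ge^g$ is monotone. Up to constants, it sends the quadratic with coefficients $t_i<\sigma_i^{-2}$ to the one with coefficients $m_i(t_i)=\tau_i^2t_i/(1-\sigma_i^2t_i)$. Hence $f\ge-\frac12\sum m_i(t_i)x_i^2-o(|x|^2)$, and the bound for $g$ holds again with $t_i$ replaced by
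$$-m_i(-m_i(t_i))=\frac{\tau_i^4t_i}{1-\sigma_i^4t_i}\le\tau_i^2t_i .$$
Iterating gives $g\le o(|y|^2)$ and $f\ge-o(|x|^2)$. The other two bounds follow by symmetry. ∎

Consider the Markov kernels $P_*(x,y)/a(x)$ and $P_*(x,y)/b(y)$, which are adjoint in $L^2$. All our estimates are symmetric, so we write $T$ for either of them. With $\mathcal Tw=\log Te^w$ and $\beta=\omega-1$, the iteration (2) reads
$$w_{k+1}=-\beta w_{k-1}-\omega\,\mathcal Tw_k,\qquad P_\ell=P_*\,e^{w_{2\ell}(x)+w_{2\ell+1}(y)}. \tag{5}$$
By Lemma 1, for each $\eta>0$ there is $C$ with
$$|\log T(x,y)-\log G(x,y)|\le\eta(|x|^2+|y|^2)+C. \tag{6}$$
It follows that $\mathcal T$ maps $X_0$ to itself. It also follows that $P_*^2/(ab)$ is integrable, so $T$ is compact on $L^2$. As $P_*>0$, this gives $\vartheta<1$.

**Lemma 2.** *Let $w^0\in X_0$ and $\eta>0$. There are $\delta,C>0$ such that for $\|w-w^0\|\le\delta$ the Markov kernel $T_w(x,y)=T(x,y)e^{w(y)-\mathcal Tw(x)}$ satisfies*
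$$T_w\le Ce^{\eta(|x|^2+|y|^2)}G,\qquad \int|y-\Theta x|^2\,T_w(x,y)\,dy\le\eta|x|^2+C.$$

*Proof.* Bound $\mathcal Tw(x)$ from below by integrating only over the unit ball around $\Theta x$. Together with (6) this gives the first estimate. Use it with a small $\eta'$ in place of $\eta$. By Jensen's inequality,
$$\exp\Big(\tfrac14\int|y-\Theta x|^2T_w\,dy\Big)\le\int e^{|y-\Theta x|^2/4}\,T_w\,dy\le Ce^{3\eta'|x|^2},$$
which gives the second. ∎

We have $\mathcal Tw-\mathcal Tw'=\int_0^1T_{w'+t(w-w')}(w-w')\,dt$. So $\mathcal T$ is Lipschitz near every point of $X_0$. Hence $w_k\in X_0$ and $\bar P_\ell\in L^1$ depend continuously on the starting point in $X_0^2$.

We now describe the iteration at infinity. A *profile* is a function $E\in C^{1,1}(\mathbb R)$ with $E(0)=E'(0)=0$ and $|E''|\le\frac12$. Put
$$[E]=\sup_{t\ne0}\frac{|E(t)|}{t^2},\qquad \mathcal SE(t)=\max_y\Big(E(y)-\tfrac12(y-\tau t)^2\Big).$$
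The maximizer is the unique solution of $y-E'(y)=\tau t$, and $|y|\le2|t|$. Consequently $[\mathcal SE-\mathcal S\tilde E]\le4[E-\tilde E]$, and
$$(\mathcal SE)'(t)=\tau q\iff E'(\tau t+q)=q. \tag{7}$$
If $|E''|\le h\le\frac12$, then (7) and Taylor expansion at $\tau t$ give
$$|(\mathcal SE)''|\le\frac{\tau^2h}{1-h},\qquad 0\le\mathcal SE(t)-E(\tau t)\le h^2t^2. \tag{8}$$

A *tail orbit* is a sequence of profiles $E_0,\dots,E_N$ with
$$E_{k+1}=-\beta E_{k-1}-\omega\,\mathcal SE_k. \tag{9}$$
We call it *admissible* if it is the member $r=1$ of a family of tail orbits $(E^r_k)$, $0\le r\le1$, that vanishes at $r=0$ and is continuous in $r$ with respect to $[\,\cdot\,]$. Its *size* is $\max_r\max([E_0^r],[E_1^r])$.

The next lemma inserts such an orbit into the actual iteration. The family is used to switch it off slowly at infinity.

**Lemma 3.** *Let $E_0,\dots,E_N$ be an admissible tail orbit and $(w_0,w_1)\in X_0^2$. For $1\le R\le\infty$ put*
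$$r_R(x)=\min\big(1,(2-R^{-1}\log(1+|x|))_+\big),\qquad A_k^R(x)=\sigma^{-2}E_k^{r_R(x)}(x_1).$$
*Let $w_k^R$ solve (5) with $w_i^R=w_i+A_i^R$ for $i=0,1$. Then for $k\le N$ the iterate $w_k^\infty$ exists,*
$$w_k^\infty(x)=\sigma^{-2}E_k(x_1)+o(|x|^2),$$
*and $w_k^R\to w_k^\infty$ locally uniformly as $R\to\infty$.*

Note that $A_i^R$ has compact support for finite $R$, and that $\|A^R_i\|$ is at most $\sigma^{-2}$ times the size for $i=0,1$.

*Proof.* We show by induction on $k$ that for each $\eta>0$ there are $C,R_0$ with
$$|w_k^R(x)-A_k^R(x)|\le\eta|x|^2+C\qquad(R_0\le R\le\infty). \tag{10}$$
This is clear for $k=0,1$. Assume it up to $k$, and let $\eta$ be small. Below, $C'$ denotes constants independent of $\eta$. Since $|E_k^r(t)|\le t^2/4$, we obtain from (6) and (10)
$$T(x,y)e^{w_k^R(y)}\le C\exp\big(C'|x|^2-|y|^2/8\big). \tag{11}$$

Fix $x$, put $r=r_R(x)$, and let
$$\Phi(y)=\sigma^{-2}E_k^r(y_1)-\sum_i\frac{(y_i-\tau_ix_i)^2}{2\sigma_i^2}.$$
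The Hessian of $\Phi$ lies between $-C'I$ and $-\frac12I$. Its maximum is $\sigma^{-2}\mathcal SE_k^r(x_1)\ge-C'|x|^2$, attained at a point $y_x$ with $|y_x|\le2|x|$.

Let $\Omega=\{y:1+|y|\le M(1+|x|)\}$. By (11), a large $M\ge2$, independent of $\eta$, makes the contribution of $\Omega^c$ to $Te^{w_k^R}(x)$ at most $Ce^{\max\Phi}$. For $y\in\Omega$ and large $R$, uniformly in $x$,
$$|A_k^R(y)-\sigma^{-2}E_k^r(y_1)|\le\eta(1+|x|)^2.$$
Indeed, if $1+|y|\le\sigma\sqrt\eta\,(1+|x|)$, both terms are small. Otherwise $|r_R(y)-r|\le C/R$, and we use uniform continuity of the family in $r$.

Thus on $\Omega$ the logarithm of the integrand differs from $\Phi(y)$ by at most $C'\eta(|x|^2+|y|^2)+C$. Integrate over $\Omega$ for an upper bound, and over the unit ball around $y_x$ for a lower bound. This yields
$$\big|\mathcal Tw_k^R(x)-\sigma^{-2}\mathcal SE_k^{r_R(x)}(x_1)\big|\le C'\eta|x|^2+C.$$
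Now (5) and (9) give (10) for $k+1$. Locally uniform convergence follows inductively by dominated convergence, using (11). ∎

## 3 Main results

Throughout, $\lambda$ denotes the positive root of
$$\lambda^2=\omega\tau^2\lambda+|\beta|. \tag{12}$$
It is less than one for $0<\omega<2/(1+\tau^2)$ and greater than one for $\omega>2/(1+\tau^2)$. We begin with convergence.

**Theorem 3.** *Let $0<\omega<2/(1+\tau^2)$ and $\max(\lambda,\rho_\vartheta(\omega)^{1/2})<q<1$. There is $C$ such that, if $\delta=\|\underline w_0\|+\|\underline w_1\|$ is small enough, then $\|\underline w_k\|\le C\delta q^k$ for all $k$ and $\limsup_\ell\|\bar P_\ell-P_*\|_1^{1/\ell}\le\rho_\vartheta(\omega)$.*

*Proof.* Write $|w|_2$ for the $L^2$ norm with respect to the relevant marginal. We first show that for $\eta>0$, $0<\theta\le1$ and sufficiently small $\|w\|$,
$$\|\mathcal Tw\|\le(\tau^2+\eta)\|w\|+C|w|_2,\qquad |\mathcal Tw-Tw|_2\le C\|w\|^{1+\theta}|w|_2^{1-\theta}. \tag{13}$$

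For the first bound use $\mathcal Tw=\int_0^1T_{tw}w\,dt$. Outside a large ball, the moment estimate of Lemma 2 gives $|T_{tw}w(x)|\le(\tau^2+\eta)\|w\|(1+|x|^2)$. Inside that ball $\int T_{tw}(x,y)^2b(y)^{-1}dy$ is bounded, and we apply the Cauchy–Schwarz inequality.

For the second bound, Taylor's formula gives $0\le\mathcal Tw-Tw\le\int_0^1T_{tw}(w^2)\,dt$. Lemma 2 and the symmetry of $\varphi G$ show that $\int a(x)T_{tw}(x,y)\,dx\le Ce^{\theta|y|^2/4}b(y)$ for small $\|w\|$. Hence
$$|T_{tw}(w^2)|_2^2\le C\|w\|^{2+2\theta}\int|w|^{2-2\theta}(1+|y|^2)^4e^{\theta|y|^2/4}\,b\,dy,$$
and Hölder's inequality completes the proof of (13).

Now subtract from each $w_k$ its mean, and put $n_k=\|w_k\|$ and $m_k=|w_k|_2\le Cn_k$. For centered functions $\|\cdot\|$ is equivalent to the quotient norm. By (13) the mean of $\mathcal Tw_k$ is $O(n_k^2)$. So, as long as $n_k$ is small,
$$n_{k+1}\le|\beta|n_{k-1}+\omega(\tau^2+2\eta)n_k+Cm_k. \tag{14}$$

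In the singular bases of $T$, the linearization of (5) splits into the recursions $z_{k+1}=-\beta z_{k-1}-\omega\mu z_k$ with $0\le\mu\le\vartheta$. Their characteristic roots have modulus at most $\rho_\vartheta(\omega)^{1/2}$. For any $p$ with $\rho_\vartheta(\omega)^{1/2}<p<q$, variation of constants therefore gives
$$m_k\le Cp^k(m_0+m_1)+C\sum_{j<k}p^{k-j}n_j^{1+\theta}m_j^{1-\theta}. \tag{15}$$

Choose $\eta$ with $|\beta|+\omega(\tau^2+2\eta)q<q^2$. Suppose $n_j\le M\delta q^j$ for $j\le k$. Then (15) with $\theta=1$ gives $m_k\le C(1+M^2\delta)\delta q^k$. If $M$ is large and then $\delta$ is small, (14) yields $n_{k+1}\le M\delta q^{k+1}$. This proves the first assertion.

Next choose $\theta$ so small that $q^{1+\theta}p^{-\theta}<1$, and start (15) at a time after which (13) holds for this $\theta$. The numbers $M_k=\max_{j\le k}m_jp^{-j}$ then satisfy $M_k\le C+CM_k^{1-\theta}$, so $m_k=O(p^k)$. With $h=w_{2\ell}(x)+w_{2\ell+1}(y)$ we get, for large $\ell$,
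$$\int|e^h-1|\,dP_*\le\|h\|_{L^2(P_*)}\|e^{|h|}\|_{L^2(P_*)}=O(p^{2\ell}).$$
Normalizing the mass preserves this order, and $p>\rho_\vartheta(\omega)^{1/2}$ was arbitrary. ∎

Above the threshold there are growing waves.

**Theorem 4.** *Let $2/(1+\tau^2)<\omega<2$. There is $\delta_*>0$ such that for every $N\ge1$ some admissible tail orbit $E_0,\dots,E_N$ of size at most $\delta_*\lambda^{1-N}$ satisfies $\limsup_{t\to\infty}E_N(t)/t^2\ge\delta_*/2$.*

*Proof.* For $0\le r\le1$ put
$$s=\frac{\pi}{2\log(1/\tau)},\qquad \delta_k=r\delta_*\lambda^{k-N},\qquad L_k(t)=\delta_kt^2\cos\big(s\log|t|+k\pi/2\big).$$
By (12), $L_{k+1}(t)=-\beta L_{k-1}(t)-\omega L_k(\tau t)$. Moreover $|L_k''|\le c_s\delta_k$, where $c_s=|(1+is)(2+is)|$.

Start (9) from $L_0,L_1$. Let $h_k=\operatorname{ess\,sup}|E_k''|$, and let $d_k$ be the larger of $[E_k-L_k]$ and $h_k-c_s\delta_k$. Then $d_0=d_1=0$. As long as $h_k\le\frac12$, (8) gives
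$$d_{k+1}\le\beta d_{k-1}+\omega\tau^2d_k+4h_k^2 .$$
Put $B=16c_s^2/(\lambda^2-\lambda)$, and fix $\delta_*$ with $B\delta_*\le\frac12$ and $2c_s\delta_*\le\frac12$. If $d_j\le B\delta_j^2$ for $j\le k\le N$, then $h_k\le2c_s\delta_k\le\frac12$ and
$$d_{k+1}\le(B\lambda+16c_s^2)\delta_k^2=B\delta_{k+1}^2.$$
So $E_0,\dots,E_N$ are profiles, and $[E_N-L_N]\le\delta_*/2$ at $r=1$. Continuity in $r$ follows from the Lipschitz bound for $\mathcal S$. ∎

The same argument applies to the unweighted Hilbert norm $\|w\|_H=\sup w-\inf w$.

**Proposition 5.** *For every $1<\omega<2$ there is $\delta_*>0$ such that some starting points with arbitrarily small $\|w_0\|_H+\|w_1\|_H$ lead to $\|w_N\|_H\ge\delta_*$ for some $N$.*

*Proof.* Let $\lambda_0>1$ solve $\lambda_0^2=\omega\lambda_0+\beta$, and let $s$ be as above. Put $\delta_k=\delta_*\lambda_0^{k-N}$ and $L_k(x)=\delta_k\cos(s\log(1+|x|)+k\pi/2)$. Let $w_k$ solve (5) and $\hat w_k$ its linearization, both started from $L_0,L_1$. Then $\|\hat w_k\|_\infty\le\delta_k$.

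Let $|x|\to\infty$ with $x/|x|\to(1,0,\dots,0)$. By Lemma 2, under $T(x,\cdot)$ the vector $y/|x|$ tends to $(\tau,0,\dots,0)$ in probability. Induction on $k$ shows that $\hat w_k-L_k\to0$ along such sequences. Hence $\|\hat w_N\|_H\ge2\delta_*$.

Since $0\le\mathcal Tw-Tw\le\frac12\|w\|_\infty^2$, the numbers $d_k=\|w_k-\hat w_k\|_\infty$ satisfy $d_{k+1}\le\beta d_{k-1}+\omega d_k+4\delta_k^2$ as long as $d_k\le\delta_k$. As before, $d_N\le\delta_*/2$ if $\delta_*$ is small, independently of $N$. ∎

The waves of Theorem 4 are short when $\tau$ is near one, and we control them only up to an amplitude too small to affect the mass of $P_\ell$. For Theorem 2(c) we need longer waves. These grow more slowly than the short ones, so the bootstrap no longer applies. Instead we construct an exact solution of (9).

**Theorem 6.** *There is an absolute $c>0$ such that the following holds if $1-\tau\le c$ and $2-c(1-\tau)^{1/3}\le\omega<2$. For every $L\ge1$ there is an admissible tail orbit $E_0,\dots,E_{2L+1}$, with size tending to zero as $L\to\infty$, such that*
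$$D(t,t')=E_{2L}(t)+E_{2L+1}(t')-\tfrac12(t^2-2\tau tt'+t'^2)$$
*is positive somewhere and satisfies $D(bt,bt')=b^2D(t,t')$ for some number $b>1$.*

*Proof.* In this proof all constants are absolute. Let $\gamma=\log(1/\tau)$. For a parameter $\kappa>0$, to be chosen at the end, put $s=\kappa^2/\gamma$ and assume
$$\kappa\le c_0,\qquad \gamma\le c_0\kappa^2,\qquad 0<2-\omega\le c_0\kappa, \tag{16}$$
with $c_0$ small.

*Step 1: the growing mode and its harmonics.* Let
$$\Psi(\zeta)=\frac{e^\zeta+\beta e^{-\zeta}}\omega=\cosh\zeta+\frac{2-\omega}\omega\sinh\zeta.$$
By Rouché's theorem, the equation $\Psi(\zeta)=\tau^{2+is}=e^{-2\gamma-i\kappa^2}$ has a solution $\zeta=\kappa(1-i+O(c_0))$.

For $\alpha\in\mathbb N_0^2\setminus\{0\}$ write $n=\alpha_1+\alpha_2$ and $j=\alpha_1-\alpha_2$. Define the following quantities, whose dependence on $\alpha$ we mostly suppress:
$$\zeta_\alpha=\alpha_1\zeta+\alpha_2\bar\zeta,\qquad Z=e^{2\zeta_\alpha},\qquad \nu=1+ijs,\qquad \mu=\tau^{1+\nu},\qquad p=\min(\kappa n,1),$$
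$$\Delta_\alpha=1+\frac\beta Z-\frac{\omega^2\mu^2}{Z+\beta}=\omega^2\,\frac{\Psi(\zeta_\alpha)^2-\mu^2}{Z+\beta}.$$
Then $\Delta_\alpha=0$ for $n=1$. Also $|Z|\ge e^{\kappa n}$, $|1-Z^{-1}|\le Cp$ and $|\nu|\le2sn$. We claim that for small $c_0$,
$$|Z+\beta|\ge c|Z|,\qquad |\Delta_\alpha|\ge cp^2\quad(n\ge2). \tag{17}$$

Otherwise there is a sequence of parameters and indices with $c_0\to0$ along which one of the two ratios tends to zero. Note that $\zeta_\alpha=\kappa(n-ij+o(n))$. Passing to a subsequence, we have three cases.

- If $\kappa n\to\infty$, then $(Z+\beta)/Z\to1$ and $\Delta_\alpha\to1$.
- If $\kappa n$ has a positive finite limit, we may assume $\zeta_\alpha\to z$ with $\operatorname{Re}z>0$. Then $\mu\to1$, $Z+\beta\to e^{2z}+1\neq0$, and $\Psi(\zeta_\alpha)^2-\mu^2\to\sinh^2z\ne0$.
- If $\kappa n\to0$, then $Z+\beta$ and $\Psi(\zeta_\alpha)+\mu$ tend to $2$, and
$$\Psi(\zeta_\alpha)-\mu=\kappa^2\Big(\tfrac12(n^2-j^2)-ij(n-1)+o(n^2)\Big).$$
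For $n\ge2$ the explicit terms in the bracket have modulus at least $\frac12(n^4-n^2j^2+j^4)^{1/2}\ge\frac{\sqrt3}4n^2$.

Each case is a contradiction, which proves (17).

*Step 2: a fixed point problem.* Let $\mathcal A$ be the Banach algebra of power series $H=\sum H_\alpha\xi^\alpha$ in $\xi=(\xi_1,\xi_2)$, with norm $|H|_{\mathcal A}=\sum|H_\alpha|$. For $H,U\in\mathcal A$ without constant terms put
$$W=\tau^{-2}\Big(\frac\beta\omega U-\frac{\sigma^2}\tau H\Big).$$
We solve the system
$$\tau U=\sum_\alpha H_\alpha\xi^\alpha\big(1-Z^{-1}(1+U)^\nu\big), \tag{18}$$
$$0=\sum_\alpha H_\alpha\xi^\alpha\Big(1+\frac\beta Z(1+U)^\nu-\frac{\omega^2\mu^2}{Z+\beta}(1+W)^\nu\Big) \tag{19}$$
in the norm
$$\|(H,U)\|_*=\frac s{\kappa^2}\sum_\alpha p^2|H_\alpha|+\frac s\kappa|U|_{\mathcal A}.$$

Suppose $\delta=\|(H,U)\|_*$ is small. Since $p\ge\kappa$ and $\sigma^2\le2\gamma\le\kappa^2$,
$$|H|_{\mathcal A}\le\frac\delta s,\qquad |U|_{\mathcal A}+|W|_{\mathcal A}\le\frac{C\kappa\delta}s,\qquad \Big|W-\frac\beta\omega U\Big|_{\mathcal A}\le\frac{C\kappa^2\delta}s.$$
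For $V\in\{U,W\}$, expanding $\exp(\nu\log(1+V))$ gives
$$|\nu V|_{\mathcal A}\le C\delta\kappa n,\qquad |(1+V)^\nu-1-\nu V|_{\mathcal A}\le C(\delta\kappa n)^2e^{C\delta\kappa n}.$$

Write the bracket in (19) as $\Delta_\alpha+B_\alpha$. By these estimates and (17), up to an error of norm at most $C\delta(\kappa n)^2e^{-\kappa n/2}$, the series $B_\alpha$ equals
$$\beta\nu U\Big(\frac1Z-\frac{\omega\mu^2}{Z+\beta}\Big)=\beta\nu U\,\frac{\beta(Z^{-1}-1)+\omega(1-\mu^2)}{Z+\beta}.$$
The last numerator is $O(\kappa n)$. This cancellation gives the key bound
$$|B_\alpha|_{\mathcal A}\le C\delta(\kappa n)^2e^{-\kappa n/2}\le C\delta p^2. \tag{20}$$

The series $\sum H_\alpha\xi^\alpha B_\alpha$ has only terms of degree at least two. Let $Q_1$ arise from it by dividing the coefficient of each $\xi^\alpha$ by $-\Delta_\alpha$. By (17) and (20), $\|(Q_1,0)\|_*\le C\delta^2$.

Equation (18) reads $U=JH+Q_2$, where
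$$JH=\tau^{-1}\sum H_\alpha(1-Z^{-1})\xi^\alpha,\qquad Q_2=-\tau^{-1}\sum H_\alpha\xi^\alpha Z^{-1}\big((1+U)^\nu-1\big).$$
From $p\le p^2/\kappa$ we get $\|(0,JH)\|_*\le C\|(H,0)\|_*$ and $\|(0,Q_2)\|_*\le C\delta^2$.

With $H^0=\delta_0(\xi_1+\xi_2)/s$, it therefore suffices to solve
$$(H,U)=(H^0,JH^0)+(Q_1,\,JQ_1+Q_2).$$
The last term is holomorphic in $(H,U)$ and $O(\delta^2)$. By Cauchy's estimate, its Lipschitz constant on a small ball of radius $\delta$ is $O(\delta)$. For a small absolute $\delta_0>0$, Banach's theorem gives a solution with
$$\|(H,U)\|_*\le C\delta_0,\qquad \|(H-H^0,0)\|_*\le C\delta_0^2, \tag{21}$$
and $H-H^0$ has only terms of degree at least two. The map preserves the symmetry $H_{(\alpha_2,\alpha_1)}=\overline{H_{(\alpha_1,\alpha_2)}}$ of both series. So $H$ and $U$ are real when $\xi_2=\bar\xi_1$.

*Step 3: the tail orbit.* For $0\le r\le1$, integers $\ell\le0$ and $t\ne0$, set $\xi_1=\bar\xi_2=re^{2\ell\zeta}|t|^{is}$, so that $\xi^\alpha=r^nZ^\ell|t|^{ijs}$. Define
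$$h_\ell(t)=tH(\xi),\qquad f_\ell(t)=-\omega\tau t\sum_\alpha\frac{H_\alpha\xi^\alpha}{Z+\beta},$$
both extended by zero at $t=0$. The derivatives of $h_\ell$ for $\ell\le-1$, and of $f_\ell$ for $\ell\le0$, are bounded by
$$Cs\sum ne^{-\kappa n}|H_\alpha|\le C\delta_0.$$
For $\ell\le-1$ we can thus define $g_\ell$ by $g_\ell(\tau t+h_\ell(t))=h_\ell(t)$, and $|g_\ell'|\le C\delta_0$.

Let $E_k$, $k\le0$, be the profiles with $E_{2\ell}'=f_\ell$ and $E_{2\ell+1}'=g_\ell$. By (7), $(\mathcal SE_{2\ell+1})'=\tau h_\ell$. Since $f_{\ell+1}+\beta f_\ell=-\omega\tau h_\ell$, equation (9) holds for odd $k\le-1$.

For even $k=2\ell\le-2$, fix $t$, put $y=\tau t+h_\ell(t)$, and evaluate $U,W$ at the corresponding $\xi$. Equation (18) says $\tau tU=h_\ell(t)-h_{\ell-1}(t+tU)$. Hence $y=\tau(t+tU)+h_{\ell-1}(t+tU)$, and so
$$g_\ell(y)=h_\ell(t),\qquad g_{\ell-1}(y)=h_{\ell-1}(t+tU)=h_\ell(t)-\tau tU.$$
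Put $q=-(g_\ell(y)+\beta g_{\ell-1}(y))/(\omega\tau)$. Then $q=-h_\ell(t)/\tau+\beta tU/\omega$, and $\tau y+q=\tau^2t(1+W)$. Multiplied by $t$, equation (19) becomes
$$-\omega\tau q+\omega\tau f_\ell(\tau y+q)=0.$$
By (7) this means $(\mathcal SE_{2\ell})'(y)=\tau q$, which is the derivative of (9) at $y$.

The $E_k$ vanish for $r=0$ and depend continuously on $r$. They satisfy $E_k(bt)=b^2E_k(t)$ with $b=e^{2\pi/s}$. Finally, $[E_k]\to0$ as $k\to-\infty$, uniformly in $r$.

*Step 4: the amplitude.* For $r=1$,
$$E_0(t)-E_{-2}(t)=-\omega\tau t^2\sum_\alpha H_\alpha\frac{1-Z^{-1}}{(Z+\beta)(1+\nu)}|t|^{ijs}.$$
The sum is a Fourier series in $s\log|t|$. Its coefficient of $|t|^{is}$ comes from the indices with $j=1$, all of which have $1+\nu=2+is$. The index $(1,0)$ contributes at least $c\delta_0\kappa/s^2$ in modulus. By (21) the others contribute at most $C\delta_0^2\kappa/s^2$. For small $\delta_0$ we conclude
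$$[E_0-E_{-2}]\ge c\delta_0\,\kappa/s^2=c\delta_0\,\gamma^2/\kappa^3.$$

Now choose $\kappa=c_1\gamma^{1/3}$, with $c_1$ so small that the right side is at least $4\gamma\ge2\sigma^2$. Condition (16) then follows from the hypotheses of the theorem if its constant is small enough. By (9),
$$E_0+\mathcal SE_{-1}=\frac\beta\omega(E_0-E_{-2}),\qquad E_{-2}+\mathcal SE_{-1}=-\frac1\omega(E_0-E_{-2}).$$
As $\beta/\omega\ge\frac13$, one of these two functions exceeds $\sigma^2t^2/2$ at some $t$. The form
$$\sigma^2t^2+(t'-\tau t)^2=t^2-2\tau tt'+t'^2$$
is symmetric in $t,t'$. Hence, for $k=-1$ or $k=-2$, the sum $E_k(t)+E_{k+1}(t')$ exceeds half of this form somewhere. After renumbering, $E_{k-2L},\dots,E_{k+1}$ is the required orbit. ∎

These results combine to give Theorem 2.

*Proof of Theorem 2.* Part (a) is Theorem 3.

For (b), consider the set of starting points in $X_0^2$ with $\|\underline w_k\|>\delta_*/4$ for some $k\ge k_0$. It is open. To see that it is dense, take any starting point and apply Lemma 3 to the orbit of Theorem 4, with $N\ge k_0$ large. For some $x$ we have
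$$|w_N^\infty(x)-w_N^\infty(0)|>\tfrac{\delta_*}4(2+|x|^2).$$
The same holds for $w_N^R$ with large finite $R$, and it implies $\|\underline w_N^R\|>\delta_*/4$. The starting point has moved by at most $\sigma^{-2}\delta_*\lambda^{1-N}$ in each component. Intersecting over $k_0$ proves (b).

For (c), apply Lemma 3 to the orbit of Theorem 6. If the coordinates other than $x_1,y_1$ stay bounded, then
$$\log P_L^\infty(x,y)=\sigma^{-2}D(x_1,y_1)+o(x_1^2+y_1^2).$$
By the scaling property of $D$, the density $P_L^\infty$ exceeds one on infinitely many disjoint unit balls. So it has infinite mass. Taking $w_0=w_1=0$ and $L$ large proves the last assertion.

For an arbitrary starting point in $X_0^2$, Fatou's lemma shows that the mass of $P_L^R$ tends to infinity as $R\to\infty$, while $P_L^R$ stays locally bounded. Thus $\bar P_L^R\to0$ locally uniformly, and $\|\bar P_L^R-P_*\|_1\to2$. Therefore, for each $m$, the open set where $\|\bar P_\ell-P_*\|_1>2-1/m$ for some $\ell\ge m$ is dense. Intersecting over $m$ finishes the proof. ∎

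## 4 Numerical illustration

Let $a,b$ be Gaussian. After a translation and the normalization of Section 2 we have $a=b=\varphi$ and $P_*=\varphi G$, in agreement with the known closed form [8]. Then $T$ is the Mehler operator, with eigenvalues $\prod\tau_i^{n_i}$, and so $\vartheta=\tau$. The inequality $\omega^{\rm opt}<2/(1+\tau^2)$ is equivalent to $\vartheta^4+\vartheta^2<1$, which gives the golden ratio of Section 1.

For $a=b=N(0,1)$ the threshold is
$$\frac2{1+\tau^2}=1+\frac{\varepsilon}{\sqrt{16+\varepsilon^2}},$$
and $\omega^{\rm opt}$ is unstable for all $\varepsilon<0.97$. The following table evaluates our formulas; it is not a simulation. Its last two columns compare the contraction per iteration predicted by Theorem 1 with the factor $\lambda^2$ from (12), by which a tail wave is multiplied per iteration. Both are taken at $\omega^{\rm opt}$.

| $\varepsilon$ | $\vartheta^2$ | $2/(1+\tau^2)$ | $\omega^{\rm opt}$ | $\rho_\vartheta(\omega^{\rm opt})$ | $\lambda^2$ |
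|---|---|---|---|---|---|
| 4 | 0.172 | 1.707 | 1.047 | 0.047 | 0.105 |
| 1 | 0.610 | 1.243 | 1.231 | 0.231 | 0.970 |
| 0.1 | 0.951 | 1.025 | 1.638 | 0.638 | 3.59 |
| 0.01 | 0.995 | 1.0025 | 1.868 | 0.868 | 5.04 |

As $\varepsilon\to0$, we have $1-\tau\asymp\varepsilon$ and $2-\omega^{\rm opt}\le2\sqrt{2(1-\tau)}$. So $\omega^{\rm opt}$ eventually lies in the range of Theorem 2(c). For $\omega\le\omega^{\rm opt}$, the characteristic equation gives $1-\rho_\vartheta(\omega)\le8(1-\tau)/(2-\omega)$. Every fixed parameter that avoids generic divergence in total variation thus has $1-\rho_\vartheta(\omega)=O(\varepsilon^{2/3})$, whereas the spectral analysis promises order $\varepsilon^{1/2}$.

Finally, the threshold ignores the bulk of the marginals. For $a=b=(1-\eta)N(0,1)+\eta N(0,S^2)$ with $S>1$, it equals $1+\varepsilon/\sqrt{16S^4+\varepsilon^2}$ for every $0<\eta<1$, however small. Observed convergence rates and singular values, which the heuristics in [9, 14] use to select $\omega$, estimate $\vartheta$. On an unbounded domain, stability is decided by $\tau$.
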